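# Noise-tolerant capacity and generalization of learning machines of any architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an arbitrary learning machine can classify noisy copies of its training patterns. The patterns are Gaussian in dimension $N$, and the noise has variance $\Delta^2$ per component. Given $P\gg N^{\ell-1}$ examples, the noisy training and generalization errors of any machine of VC dimension $D$ differ by at most $C(1+\Delta^2)^{-\ell/2}\sqrt{D/P}+o(1)$, with $C$ an absolute constant. Hence, when $D\gg N^{\ell-1}$, no feature map and no multilayer network can store more than order $D(1+\Delta^2)^{-\ell}$ random patterns at a fixed noisy error. Polynomial features of degree $\ell$ attain this order. When the size of the machine is counted in bits, we obtain the exact optimal capacity.

---

A Support Vector Machine (SVM) sends each $N$-dimensional input to a space of $D$ features and classifies it there with a hyperplane. Two classical results describe it in terms of $D$ alone. If the images of the patterns are in general position, it can store about $2D$ random associations [1]. If it is trained on $P$ examples, its training and generalization errors differ by at most order $\sqrt{D/P}$ [2]. The second statement holds for every machine, multilayer networks included, when $D$ is read as the Vapnik–Chervonenkis (VC) dimension. Neither result tells a good feature map from a bad one, and the second is empty when $D>P$.

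Buhot and Gordon [3] examined a quantity that does depend on the feature map: the error on training patterns that are corrupted by noise after learning. In their replica study, SVMs with the same capacity have very different tolerances to noise, and they proposed this tolerance as a reason why SVMs generalize. Two questions follow. How tolerant can a machine of a given size be, over all feature maps and architectures? And what does tolerance imply about generalization?

Margins and noise were analyzed for the simple perceptron by Gardner [4] and by Wong and Sherrington [5]. Kernel machines are known to learn in stages, at the scales $P\sim N^\ell$ [6,7]. The closest results that apply to general machines are the laws of robustness of Bubeck, Li and Nagaraj [8] and of Bubeck and Sellke [9], extended to two-layer networks with unbounded weights in [10]. They bound the Lipschitz constant of a function that fits random labels. Applied to the noise-averaged output of a machine with $2^B$ states, the isoperimetric argument of [9] gives a generalization gap of order $\Delta^{-1}\sqrt{B/P}$. There are also lower bounds for interpolating all well-separated data sets [11] and for distance-sensitive filters [12]. In these bounds the gain from robustness does not grow with $\log P/\log N$.

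We show that the gain grows geometrically with $\log P/\log N$, for every machine. Noise divides the effective VC dimension by $(1+\Delta^2)^\ell$ as soon as $P\gg N^{\ell-1}$. No assumption is made on the margin, the weights, the smoothness of the features or the teacher. This factor is optimal, and it determines the best noise-tolerant capacity up to a constant independent of $\ell$ and $\Delta$. For machines with finitely many states we also find the constant. The proofs use a known regularity lemma for Gaussian polynomials [13–15]. The main new steps are a reduction of VC classes to finite ones (Lemma 1) and a representation of the noise-averaged output by a small vector field (Lemma 3).

The training patterns $\xi^1,\dots,\xi^P$ are drawn independently from the standard Gaussian measure $\gamma$ on $\mathbb R^N$, whose $L^2$ norm is written $\|\cdot\|$. Their classes $\tau^\mu=\pm1$ come from a teacher, which may be any deterministic or random rule applied independently to each pattern. The *random teacher* tosses a fair coin. With $\eta$ an independent standard Gaussian vector, put

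$$\xi_t=t\xi+\sqrt{1-t^2}\,\eta,\qquad T_tf(\xi)=\mathbb E_\eta f(\xi_t),\qquad \rho=(1+\Delta^2)^{-1/2}.$$

The corrupted pattern $\xi+\Delta\eta$ equals $\xi_\rho/\rho$. We absorb the factor $\rho$ into the machine.

A *machine* is any family $\mathcal F$ of Borel functions $\sigma:\mathbb R^N\to\{\pm1\}$, fixed before the training set is drawn. An SVM with $D$ features has VC dimension at most $D$. The noisy training and generalization errors are

$$\epsilon_t(\sigma)=\frac1P\sum_\mu\Pr\nolimits_\eta[\sigma(\xi^\mu_\rho)\ne\tau^\mu]=\frac12-\frac1{2P}\sum_\mu\tau^\mu T_\rho\sigma(\xi^\mu),\qquad \epsilon_g(\sigma)=\Pr[\sigma(\xi_\rho)\neq\tau].$$

The first is the robustness measure of [3]. Since $T_\rho\sigma(\xi)$ is continuous in $\sigma\in L^2(\gamma)$, suprema over $\mathcal F$ reduce to countable subfamilies, and their expectations to limits over finite ones. We write $H(x)$ for the probability that a standard normal variable exceeds $x$. The letter $C$ denotes constants, which are absolute unless stated otherwise.

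**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $\Delta>0$, integers $\ell\ge1$ and $\delta>0$, there is $K$ such that, whenever $P\ge KN^{\ell-1}$, every machine of VC dimension at most $D\geq 1$ and every teacher satisfy*

$$\mathbb E\sup_{\sigma\in\mathcal F}|\epsilon_t(\sigma)-\epsilon_g(\sigma)|\le C\rho^{\ell}\sqrt{D/P}+\delta. \tag{1}$$

The bound remains informative up to $D$ of order $(1+\Delta^2)^\ell P$. It also controls the ordinary generalization error. Indeed $\xi_\rho$ has law $\gamma$, so for a deterministic teacher that error is at most $\epsilon_g+\Pr[\tau(\xi_\rho)\ne\tau(\xi)]$.

We shall use four standard facts.

(a) Let $\mathcal F$ have VC dimension at most $D$, let $Q$ be a probability measure, and let $0<x\le1$. Every subfamily is covered by $n$ balls $\{\sigma': Q(\sigma'\ne\sigma)\le x^2\}$ centered in that subfamily, where [16]

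$$\ln n\le CD\ln(2/x). \tag{2}$$

This is the only property of $\mathcal F$ that we need. With a larger $C$, it passes to $\mathcal F\cup-\mathcal F$ and to the family of sets $\{\sigma\ne\sigma'\}$.

(b) If a subset $S$ of a Euclidean space is covered by $n(x)$ balls of radius $x$, then $\mathbb E\sup_{w\in S}w\cdot\eta\le C\int_0^\infty\sqrt{\ln n(x)}\,dx$. This is Dudley's inequality [17].

(c) For a finite family of smooth functions with bounded gradients, Pisier's inequality [18] gives

$$\mathbb E\max_\varphi\sum_\mu\big[\varphi(\xi^\mu)-\mathbb E\varphi\big]\le\frac\pi2\,\mathbb E\max_\varphi\sum_\mu\nabla\varphi(\xi^\mu)\cdot\eta^\mu .$$

(d) For a finite family $\mathcal X$ of functions of one example, and $\beta>0$, Jensen's inequality gives

$$\mathbb E\max_{X\in\mathcal X}\frac1P\sum_\mu X^\mu\le\frac1\beta\Big[\frac{\ln|\mathcal X|}{P}+\ln\max_X\mathbb Ee^{\beta X}\Big]. \tag{3}$$

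Suppose that $\ln|\mathcal X|\le\lambda P$, and that the $X$ are nonnegative, uniformly sub-Gaussian and of mean at most $\delta$. Then the left side of (3) tends to zero with $\delta$, at fixed $\lambda$ and uniformly in $N$ and $P$. To see this, let $\delta\to0$ and then $\beta\to\infty$.

By symmetrization, the left side of (1) is at most $\mathcal R(\mathcal F\cup-\mathcal F)$, where

$$\mathcal R(\mathcal F)=\mathbb E\sup_{\sigma\in\mathcal F}\frac1P\sum_\mu\tau^\mu T_\rho\sigma(\xi^\mu)$$

is computed with the random teacher. It therefore suffices to bound $\mathcal R$ under assumption (2).

A first difficulty is that two functions may differ on a set of tiny measure and yet disagree on most noisy copies of the training patterns. The following lemma excludes this whenever $D=O(P)$, however large the ratio $D/P$.

**Lemma 1.** *Fix $\rho<1$ and $b$. Let $\mathcal A$ be a family of Borel sets satisfying (2) with $D\le bP$, all of measure $\gamma(A)\le\delta$. Then*

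$$\mathbb E\sup_{A\in\mathcal A}\frac1P\sum_\mu T_\rho 1_A(\xi^\mu)\le\omega(\delta),$$

*where $\omega$ depends only on $\rho$ and $b$, and $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* Constants here may depend on $\rho$. Put $u_A=T_\rho1_A$, so that $\nabla u_A=\Delta^{-1}\mathbb E_\eta[\eta\,1_A(\xi_\rho)]$. An event of probability $u$ shifts the mean of a standard normal variable by at most $\sqrt{2\ln(1/u)}$. This and the Cauchy–Schwarz inequality give

$$|\nabla u_A|\le Cu_A\sqrt{\ln(1/u_A)},\qquad |u_A-u_{A'}|+|\nabla u_A-\nabla u_{A'}|\le C\sqrt{u_{A\triangle A'}}. \tag{4}$$

Fix a smooth function $h:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For an integer $L\geq1$ and $L<j\le2L$, set $h_j(u)=h(2^{-j}\ln(1/u))$. Condition on the patterns, and let $w_j(A)\in\mathbb R^{NP}$ list the gradients of $h_j\circ u_A$ at $\xi^1,\dots,\xi^P$.

The derivative $h_j'$ is bounded by $C2^{-j}/u$, and vanishes unless $2^j<\ln(1/u)<2^{j+1}$. These ranges are disjoint, so (4) yields

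$$\sum_j2^j|w_j(A)|^2\le CP. \tag{5}$$

Moreover $|h_j'|$ and $|h_j''|$ are at most $C\exp(2^{j+2})$. Hence

$$|w_j(A)-w_j(A')|^2\le C\exp(2^{j+3})\,P\,Q(A\triangle A'),$$

where $Q(A)=P^{-1}\sum_\mu u_A(\xi^\mu)$ is a probability measure. By (2), the logarithm of the covering number of $\{w_j(A)\}$ at radius $x\sqrt P$ is at most $CD(2^j+\ln(1/x))$, for $x\le1$.

Take a net of radius $2^{-j}\sqrt P$, and let $\bar w_j(A)$ be its point nearest to $w_j(A)$. The vectors $\bar w_j(A)$ satisfy (5) with a larger constant. By (b),

$$\mathbb E_\eta\sup_A\,(w_j-\bar w_j)\cdot\eta\le C2^{-j/2}\sqrt{DP}.$$

The net has at most $\exp(CD2^j)$ points, and $\mathbb E\exp(\beta w\cdot\eta-\beta^2|w|^2/2)=1$. Taking $\beta=2^{j+1}z$, we obtain for every $z>0$

$$\mathbb E_\eta\sup_A\big[\bar w_j\cdot\eta-z2^j|\bar w_j|^2\big]\le CD/z .$$

Sum over $j$, use (5), and choose $z=\sqrt{LD/P}$. The result is

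$$\mathbb E_\eta\sup_A\sum_jw_j(A)\cdot\eta\le C\big(zP+LD/z+\sqrt{DP}\big)\le C\sqrt{LDP}.$$

Now apply (c) to the functions $\varphi_A=L^{-1}\sum_jh_j\circ u_A$. We have $u_A\le\varphi_A+\exp(-2^{L+1})$. Since $\mathbb Eu_A\le\delta$, Markov's inequality gives $\mathbb E\varphi_A\le\delta\exp(2^{2L+1})$. The expectation in the lemma is therefore at most

$$C\sqrt{b/L}+\exp(-2^{L+1})+\delta\exp(2^{2L+1}).$$

Take $L$ large and then $\delta$ small. ∎

We next describe a single noise-averaged function in terms of a few nearly Gaussian coordinates. The $d$-th *chaos* is the span of the Hermite polynomials of degree $d$ on $\mathbb R^N$. Its dimension is at most $N^d$, and $T_t$ acts on it as multiplication by $t^d$. By hypercontractivity, the $L^2$ and $L^4$ norms of polynomials of bounded degree are comparable, uniformly in $N$.

A *chart* consists of positive integers $d_1,\dots,d_m$ and a smooth, compactly supported function $F:\mathbb R^m\to[-1,1]$. A *$\theta$-frame* for this chart is a vector $G=(G_1,\dots,G_m)$, with $G_i$ in the $d_i$-th chaos, such that

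$$|\mathbb EG_iG_j-\delta_{ij}|\le\theta,\qquad|\mathbb EG_i^4-3|\le\theta .$$

Coordinate $i$ is *low* if $d_i<\ell$ and *high* otherwise. We split $y\in\mathbb R^m$ accordingly as $(y',y'')$, and denote the low part of $G$ by $a$. Let $S_t'$ be the operator that applies noise of correlation $t^{d_i}$ to each low coordinate $y_i$. Let $S_t''$ do the same to the high coordinates.

For a fixed chart, $X\approx X'$ means that $\|X-X'\|\to0$ as $\theta\to0$, uniformly in $N$ and in the frame. We use the fourth moment theorems [19]. A normalized sequence in a fixed chaos is asymptotically normal if and only if its fourth moment tends to $3$, and if and only if the nontrivial contractions of its coefficient tensor tend to zero. Finitely many such sequences with convergent covariances are jointly asymptotically normal, and

$$\nabla G_i\cdot\nabla G_j\approx d_i\delta_{ij}. \tag{6}$$

Let $Y,\tilde Y$ be standard Gaussian vectors in $\mathbb R^m$ whose coordinate pairs are independent and have correlations $t^{d_i}$. For bounded continuous $\varphi$,

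$$\mathbb E\big[\varphi(G(\xi),G(\xi_t))\mid\xi\big]\approx\mathbb E\big[\varphi(y,\tilde Y)\mid Y=y\big]_{y=G(\xi)}. \tag{7}$$

To check (7), expand the squared norm of the difference using two independent noisy copies of $\xi$. Then apply joint normality to the values of $G$ at $\xi$ and at the two copies.

The next lemma is a form of the decomposition of De and Servedio [13] and of Herry, Malicet and Poly [14]. An ultraproduct treatment is given by Jones [15]. We include a proof of the version we need.

**Lemma 2.** *Let $0<t<1$ and $\delta>0$, and assign to every chart a number $\theta>0$. There are finitely many charts such that every $f:\mathbb R^N\to[-1,1]$, in every dimension, satisfies*

$$\|T_tf-F(G)\|\le\delta$$

*for one of these charts and some $\theta$-frame $G$. The pair formed by the chart and the low part $a$, which we call the summary of $f$, can be chosen among $\exp(K_0N^{\ell-1})$ possibilities, with $K_0$ independent of $N$.*

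*Proof.* For each list of degrees, fix a countable set of functions $F$ that is dense, in the Gaussian $L^2$ norm, among the functions with values in $[-1,1]$. Enumerate the resulting charts. If the first assertion fails, then for every $n$ there is a function $f_n$, in some dimension, for which none of the first $n$ charts works.

Fix a free ultrafilter. Consider $L^2$-bounded sequences $(p_n)$ of polynomials of degree at most $d$, with the limiting inner product, modulo null sequences. They form a Hilbert space $\mathcal P_d=\mathcal H_0\oplus\dots\oplus\mathcal H_d$, where $\mathcal H_j$ consists of the sequences in the $j$-th chaos.

Call $p\in\mathcal H_d$, $d\ge1$, *primitive* if it is orthogonal to all products $p'p''$ with $p'\in\mathcal H_j$, $p''\in\mathcal H_{d-j}$ and $0<j<d$. View the coefficient tensor of $p_n$ as a matrix with $j$ row indices and $d-j$ column indices. Primitivity says that the operator norm of this matrix tends to zero for each $j$. Its contractions then tend to zero in Hilbert–Schmidt norm, so primitive elements are asymptotically normal.

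Products of primitive elements of total degree at most $d$ span a dense subspace of $\mathcal P_d$. We prove this by induction. The space $\mathcal H_d$ is the closed span of its primitive elements and of the top-degree parts of the products $p'p''$. Such a part differs from $p'p''$ by an element of $\mathcal P_{d-1}$. The factors $p'$ and $p''$ can be approximated by the induction hypothesis, and multiplication $\mathcal P_j\times\mathcal P_{d-j}\to\mathcal P_d$ is continuous by hypercontractivity.

The function $T_tf_n$ is within $t^d$ of its projection on degrees at most $d$. Hence there are finitely many primitive elements $G_i$, which we may take orthonormal, and a polynomial $\Pi$ such that $\lim\|T_tf_n-\Pi(G_n)\|<\delta/2$. Clipping $\Pi$ to $[-1,1]$ does not increase this distance. Along a subsequence, $G_n$ is a $\theta_n$-frame with $\theta_n\to0$, and converges in law to a standard Gaussian vector. We may therefore replace the clipped polynomial by one of our functions $F$, at a cost below $\delta/2$. This chart works for all large $n$ in the subsequence, a contradiction.

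For the last assertion, apply the first with $\delta/2$ and $\theta/2$. Then move each low coordinate to the nearest point of a sufficiently fine net in a ball of its chaos. The mesh depends only on the chart and $\delta$, and the chaos has dimension at most $N^{\ell-1}$. ∎

There are too few summaries for their choice to help in fitting $P$ examples. Partition a finite machine $\mathcal F$ into subfamilies $\mathcal G$ on which the summary is constant. Changing one example changes each of the suprema defining $\mathcal R(\mathcal G)$ by at most $2/P$. The bounded differences inequality [17] gives

$$\mathcal R(\mathcal F)\le\max_{\mathcal G}\mathcal R(\mathcal G)+\sqrt{2K_0N^{\ell-1}/P}. \tag{8}$$

Within one subfamily only the high coordinates vary, and noise damps them by at least the factor $\rho^\ell$. We now turn this observation into a bound that involves the VC dimension. Assume $\rho^\ell\le1/10$, and put

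$$\rho_1=e^{-1/(2\ell)},\qquad\rho_2=\rho/\rho_1^2,\qquad v=\sqrt{2/\ell}\;\rho_2^\ell .$$

Then $\rho_2^\ell=e\rho^\ell<1/3$, and $\kappa=\rho_1/\sqrt{1-\rho_1^2}$ is at most $\sqrt\ell$. In particular $\kappa v\le4\rho^\ell$.

Let $\xi'=\xi_{\rho_1}$ and $\eta'=\sqrt{1-\rho_1^2}\,\xi-\rho_1\eta$. These are independent standard Gaussian vectors. For a vector field $W$, define

$$\mathcal KW(\xi)=\kappa\,\mathbb E[W(\xi')\cdot\eta'\mid\xi].$$

Then $\|\mathcal KW\|\le\kappa\|W\|$. For smooth $W$ of polynomial growth, integration by parts gives $\mathcal KW=T_{\rho_1}\nabla^*W$, where $\nabla^*W=\xi\cdot W-\operatorname{div}W$. For any finite family of fields, Jensen's inequality gives

$$\mathbb E\max_W\sum_\mu\tau^\mu\mathcal KW(\xi^\mu)\le\kappa\,\mathbb E\max_W\sum_\mu W(\xi^\mu)\cdot\eta^\mu. \tag{9}$$

**Lemma 3.** *For every chart and $0<\delta<1$ there is $\theta>0$, independent of $N$, with the following property. Consider all functions $\sigma$ such that $\|T_{\rho_1}\sigma-F(G)\|\le\delta$ for some $\theta$-frame $G$ with a given low part $a$. There are a function $g$ with $|g|\le1$ and a positive kernel $\mathcal M$ with $\mathbb E\,\mathcal M1\le2$, both depending only on the chart, $\delta$ and $a$, and there are vector fields $W_\sigma$ with $|W_\sigma|\le v$, such that*

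$$\|T_\rho\sigma-g-\mathcal KW_\sigma\|\le2\delta, \tag{10}$$

$$\mathbb E\Big(|W_\sigma-W_{\sigma'}|^2-12v^2\,\mathcal M1_{\{\sigma\ne\sigma'\}}\Big)_+\le C\delta. \tag{11}$$

*Proof.* For $0\le t\le\rho_2$, put $F_t=S'_{\rho_2}S''_tF$. The function $F_0$ depends only on $y'$. For each high coordinate $i$, define

$$V_i=\int_0^{\rho_2}\partial_iF_t\,\frac{dt}t .$$

These functions are smooth and bounded, with bounded derivatives. Below, sums over $i$ run over the high coordinates. The identity $t\,\partial_tF_t=\sum_id_i(y_i-\partial_i)\partial_iF_t$ integrates to

$$\sum_id_i(y_i-\partial_i)V_i=F_{\rho_2}-F_0. \tag{12}$$

The derivative $\partial_iF_t$ is $t^{d_i}(1-t^{2d_i})^{-1/2}$ times the correlation of $F$ with the noise variable in coordinate $i$. Also, $d\,t^{2d}/(1-t^{2d})$ decreases with $d$. Bessel's inequality therefore gives $\sum_id_i(\partial_iF_t)^2\le2\ell t^{2\ell}(F^2)_t$, where $(F^2)_t=S'_{\rho_2}S''_t(F^2)$. By the Minkowski and Cauchy–Schwarz inequalities,

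$$\sum_id_iV_i^2\le v^2\int(F^2)_t\,\nu(dt),\qquad\nu(dt)=\rho_2^{-\ell}\,\ell t^{\ell-1}dt. \tag{13}$$

Here $\nu$ is a probability measure on $[0,\rho_2]$. The derivation of (13) applies to any bounded smooth function with bounded derivatives.

Let $U_\sigma=\sum_iV_i(G)\nabla G_i$, and let $W_\sigma$ be its pointwise projection on the ball of radius $v$. By (6) and (13), $W_\sigma\approx U_\sigma$. Since $\nabla^*\nabla G_i=d_iG_i$, equations (6) and (12) give

$$\nabla^*U_\sigma\approx F_{\rho_2}(G)-F_0(a).$$

By (7), $F_{\rho_2}(G)\approx T_{\rho_2}[F(G)]$. Apply $T_{\rho_1}$, and recall that $T_\rho=T_{\rho_1}T_{\rho_2}T_{\rho_1}$. For small $\theta$ this proves (10), with $g=T_{\rho_1}[F_0(a)]$.

To prove (11), we must express the right side of (13) through a kernel on the input space that does not depend on $\sigma$. Let $\Omega_t(y',\tilde y')$ be the ratio of the transition density of $S'_{\rho_2}$ to that of $S'_t$. With $Y,\tilde Y$ as in (7), and for bounded $\varphi$,

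$$\mathbb E[\Omega_t(y',\tilde Y')\varphi(\tilde Y)\mid Y=y]=S'_{\rho_2}S''_t\varphi(y),\qquad\mathbb E[\Omega_t(Y',\tilde Y')\mid\tilde Y]=1. \tag{14}$$

The second equality holds because $S'_{\rho_2}$ preserves the Gaussian measure. Choose $R$, depending on the chart and $\delta$, so that $\int\mathbb E(\Omega_t-R)_+\,\nu(dt)\le\delta$. Define

$$\mathcal M_0\varphi(\xi)=\int\mathbb E\Big[\min\big\{\Omega_t(a(\xi),a(\xi_t)),R\big\}\,\varphi(\xi_t)\ \Big|\ \xi\Big]\nu(dt),\qquad\mathcal M=\mathcal M_0T_{\rho_1}.$$

Use (7) with the roles of $\xi$ and $\xi_t$ exchanged, together with the second equality in (14). As $\theta\to0$, we obtain

$$\mathbb E\,\mathcal M_0\varphi\le\mathbb E\varphi+o(1)\qquad\text{uniformly over }0\le\varphi\le4. \tag{15}$$

In particular $\mathbb E\,\mathcal M1\le2$ for small $\theta$.

Now take any sequence of pairs $\sigma,\sigma'$, with $\theta$-frames $G,G'$ that share their low part, and with $\theta\to0$. Pass to a subsequence along which the covariances of $G$ and $G'$ converge. Orthonormalizing within each degree gives a single frame $Z$ with low part $a$. The high parts of $G$ and $G'$ are, up to $o(1)$ in $L^2$, equal to $OZ''$ and $O'Z''$. Here $O$ and $O'$ are fixed matrices with orthonormal rows that mix only coordinates of equal degree. Put

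$$\hat F(z)=F(z',Oz'')-F(z',O'z'').$$

The construction of $V$ from $F$ is linear. It also commutes with these substitutions, because $S_t''$ is isotropic within each degree. Hence $U_\sigma-U_{\sigma'}\approx\sum_i\hat V_i(Z)\nabla Z_i$, where $\hat V$ is built from $\hat F$. Projection on a ball is a contraction. Applying (6) and (13) to $Z$ and $\hat F$, we find

$$|W_\sigma-W_{\sigma'}|^2\le v^2\int(\hat F^2)_t(Z)\,\nu(dt)+o(1)\qquad\text{in }L^1 .$$

By (7), (14) and the choice of $R$, the integral is within $4\delta+o(1)$ of $\mathcal M_0[(F(G)-F(G'))^2]$ in $L^1$. Finally,

$$(F(G)-F(G'))^2\le12\,T_{\rho_1}1_{\{\sigma\ne\sigma'\}}+3\big(F(G)-T_{\rho_1}\sigma\big)^2+3\big(F(G')-T_{\rho_1}\sigma'\big)^2 .$$

By (15), the last two terms contribute at most $6\delta^2+o(1)$ to the expectation. Since $v\le1$, the left side of (11) is at most $10\delta+o(1)$ along the subsequence. The sequence was arbitrary, so (11) holds for all sufficiently small $\theta$. ∎

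*Proof of Theorem 1.* If $\rho^\ell>1/10$, Jensen's inequality bounds $\mathcal R$ by the ordinary Rademacher average, which is at most $C\sqrt{D/P}$ by (2). If $D>\rho^{-2\ell}P$, the claim is trivial. Assume that neither case occurs, and set $b=\rho^{-2\ell}$.

Fix $\delta_1>0$. By (2), there is a subfamily $\mathcal F_*$ such that each $\sigma\in\mathcal F$ differs from one of its members on a set of $\gamma$-measure at most $\delta_1$. Its size satisfies $\ln|\mathcal F_*|\le\lambda P$, with $\lambda$ depending only on $b$ and $\delta_1$. Lemma 1, applied to the disagreement sets, gives

$$\mathcal R(\mathcal F)\le\mathcal R(\mathcal F_*)+2\omega(\delta_1).$$

Next fix $\delta_2>0$. Apply Lemma 2 with $t=\rho_1$ and tolerance $\delta_2$, assigning to each chart the number $\theta$ from Lemma 3. Let $\mathcal G\subset\mathcal F_*$ be a subfamily with constant summary. Below, $o(1)$ denotes terms that vanish as $\delta_2\to0$ at fixed $\rho,\ell,\lambda$, uniformly in everything else, including the chart.

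The function $g$ in (10) is common to all of $\mathcal G$, so its correlation with the labels has mean zero. The remainders in (10) are uniformly sub-Gaussian. Indeed, $\mathcal KW_\sigma$ is a conditional expectation of a variable that, given $\xi'$, is centered normal with variance at most $\kappa^2v^2\le1$. By (d) and (9),

$$\mathcal R(\mathcal G)\le\frac\kappa P\,\mathbb E\max_{\sigma\in\mathcal G}\sum_\mu W_\sigma(\xi^\mu)\cdot\eta^\mu+o(1). \tag{16}$$

The positive parts in (11) are bounded by $4v^2$, and there are at most $e^{2\lambda P}$ of them. By (d) again, there is a random $\zeta\ge0$, depending on the patterns and with $\mathbb E\zeta^2=o(1)$, such that for all $\sigma,\sigma'\in\mathcal G$

$$\frac1P\sum_\mu|W_\sigma-W_{\sigma'}|^2(\xi^\mu)\le12v^2\,Q(\sigma\ne\sigma')+\zeta^2 .$$

Here $Q=P^{-1}\sum_\mu\mathcal M(\xi^\mu,\cdot)$ is a positive measure whose total mass $q$ satisfies $\mathbb Eq\le2$.

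Condition on the patterns and apply (b), using the distance whose square is the left side above. At radii larger than $2\zeta$, bound the covering numbers by (2) for the probability measure $Q/q$. At smaller radii, bound them by $e^{\lambda P}$. This gives

$$\frac1P\,\mathbb E_\eta\max_\sigma\sum_\mu W_\sigma(\xi^\mu)\cdot\eta^\mu\le Cv\sqrt{qD/P}+C\zeta\sqrt\lambda .$$

Since $\kappa v\le4\rho^\ell$, equation (16) becomes $\mathcal R(\mathcal G)\le C\rho^\ell\sqrt{D/P}+o(1)$. Together with (8),

$$\mathcal R(\mathcal F)\le C\rho^\ell\sqrt{D/P}+2\omega(\delta_1)+o(1)+\sqrt{2K_0N^{\ell-1}/P}.$$

Choose $\delta_1$ small, then $\delta_2$ small, and finally $K$ large. ∎

Consider now the capacity. From here on the teacher is random, $\Delta$ and $\ell$ are fixed, and $N\to\infty$. The notation $x\ll y$ means $x/y\to0$.

**Theorem 2.** *Let $N^{\ell-1}\ll D\le\lfloor N/\ell\rfloor^\ell$ and $P/D\to\alpha\in(0,\infty)$. Every sequence of machines of VC dimension at most $D$ satisfies*

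$$\liminf\ \mathbb E\inf_\sigma\epsilon_t(\sigma)\ge\tfrac12-C\rho^\ell/\sqrt\alpha .$$

*Conversely, there is a feature map made of $D$ monomials of degree $\ell$ for which Hebb's rule gives*

$$\mathbb E\,\epsilon_t\to H(\rho^\ell/\sqrt\alpha).$$

*Proof.* The first statement is Theorem 1 with $\epsilon_g=1/2$.

For the second, take $\ell$ disjoint blocks of $n=\lfloor N/\ell\rfloor$ coordinates. Index by $\mathbb Z_n^\ell$ the monomials that contain one variable from each block. Translation by $(1,\dots,1)$ splits this index set into orbits, each of which uses every variable of the blocks once. Choose $D$ monomials by filling one orbit after another, so that each variable occurs at most $\lceil D/n\rceil$ times. Let $\Phi$ be the vector of these monomials, divided by $\sqrt D$.

Then $\mathbb E\,\Phi\Phi^{\mathsf T}=I/D$. Each monomial shares a variable with at most $\ell\lceil D/n\rceil=o(D)$ others, so Chebyshev's inequality gives

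$$|\Phi(\xi)|^2\to1,\qquad\Phi(\xi)\cdot\Phi(\xi_\rho)\to\rho^\ell\qquad\text{in probability}. \tag{17}$$

Hebb's rule outputs the sign of $J\cdot\Phi$, with $J=\sum_\mu\tau^\mu\Phi(\xi^\mu)$. In $\tau^1J\cdot\Phi(\xi^1_\rho)$, the term $\mu=1$ tends to $\rho^\ell$. Given $\xi^1$, $\xi^1_\rho$ and $\tau^1$, the other terms are independent and symmetric, with total variance tending to $\alpha$. Their normalized fourth moments are bounded by hypercontractivity. The central limit theorem concludes the proof. ∎

For $0<\epsilon<1/2$, let $\alpha_c(\epsilon)$ be the supremum of the ratios $P/D$ at which some machine reaches the noisy error $\epsilon$. Theorem 2 gives

$$\frac{(1+\Delta^2)^{-\ell}}{H^{-1}(\epsilon)^2}\le\alpha_c(\epsilon)\le\frac{C\,(1+\Delta^2)^{-\ell}}{(1-2\epsilon)^2}. \tag{18}$$

Thus polynomial features are optimal among all architectures, up to a factor that depends only on $\epsilon$. For $\ell=2$ the features used above are products $\xi_i\xi_j$, which belong to the machine of [3] with $\phi(\lambda)=\lambda$. Theorem 2 also shows that the factor $\rho^\ell$ in (1) cannot be improved.

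If $D$ grows faster than every power of $N$, Theorem 1 applies with every $\ell$, and $\alpha_c=0$. A noise-tolerant capacity proportional to the VC dimension is therefore possible only for machines of polynomial size. Cover's noiseless capacity has no such restriction.

When the size of the machine is counted in bits, the constant can be found exactly. Let $Y$ be a standard normal variable, and put

$$s=\sqrt{(1+\Delta^2)^\ell-1},\qquad b_c(\epsilon)=\frac1{\ln2}\,\sup_{\beta>0}\Big[-\beta\epsilon-\ln\mathbb E\,e^{-\beta H(Y/s)}\Big]. \tag{19}$$

**Theorem 3.** *Let $N^{\ell-1}\ll P\ll N^\ell$, $B/P\to b$ and $0<\epsilon<1/2$. If $b<b_c(\epsilon)$, every sequence of machines with $|\mathcal F|\le2^B$ satisfies $\liminf\mathbb E\min_\sigma\epsilon_t>\epsilon$. If $b>b_c(\epsilon)$, then $\limsup\mathbb E\min_\sigma\epsilon_t\le\epsilon$ for some perceptron on monomials of degree $\ell$ with $2^B$ allowed weight vectors.*

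*Proof.* For the first statement, fix $\beta>0$, $\delta>0$ and $\rho<t<1$. Put $\rho'=\rho/t$, $r'=\rho'^{\,\ell}$ and $s'=\sqrt{r'^{-2}-1}$. Apply Lemma 2 with this $t$, and consider a subfamily $\mathcal G$ with constant summary. Let $F_*=S'_{\rho'}S''_{\rho'}F$, and define

$$Z_\pm(y')=\mathbb E\,e^{\pm\beta F_*(y',Y'')},$$

where $Y''$ is a standard Gaussian vector. If the numbers $\theta$ are small enough, (7) gives $\|T_\rho\sigma-F_*(G)\|\le2\delta$ for $\sigma\in\mathcal G$. Asymptotic normality of the frame then gives

$$\mathbb E\big[e^{\beta\tau T_\rho\sigma(\xi)}/Z_\tau(a(\xi))\big]\le1+C_\beta\delta ,$$

with $C_\beta$ depending only on $\beta$. Apply (3), at parameter $1$, to the functions $\beta\tau T_\rho\sigma-\ln Z_\tau(a)$. The result is

$$\beta\,\mathcal R(\mathcal G)\le\frac{B\ln2}P+C_\beta\delta+\frac12\sup_{y'}\ln\big[Z_+(y')Z_-(y')\big]. \tag{20}$$

Fix $y'$. Every high coordinate has correlation at most $r'$, so $F_*(y',\cdot)=T_{r'}f$ for some $f$ with values in $[-1,1]$. We use Borell's theorem [20]: at fixed $\mathbb Ef$, and for convex $\psi$, the mean of $\psi(T_{r'}f)$ is largest when $f$ is the $\pm1$-valued function of a half-space. The statement for sets and increasing $\psi$ implies this form, because the functional is convex in $f$ and linear $\psi$ give equality.

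For a half-space, $T_{r'}f$ has the law of $1-2H((Y+z)/s')$ for some $z$. Moreover $Z_+Z_-=\mathbb E\cosh\beta(X-\hat X)$, where $X$ and $\hat X$ are independent copies of $F_*(y',Y'')$. Applying Borell's theorem to each copy in turn gives

$$Z_+Z_-\le\mathbb E\cosh\Big(2\beta\Big[H\Big(\frac{Y+z}{s'}\Big)-H\Big(\frac{\hat Y+z}{s'}\Big)\Big]\Big).$$

Condition on $Y-\hat Y$. The integrand is an even function of $z+(Y+\hat Y)/2$ that decreases away from zero, and $Y+\hat Y$ is centered normal and independent of $Y-\hat Y$. The expectation is therefore largest at $z=0$, where it equals $\big(\mathbb Ee^{\beta(1-2H(Y/s'))}\big)^2$.

Insert this in (20), use (8), and recall that $\mathcal R=1-2\,\mathbb E\min\epsilon_t$. Let $N\to\infty$, then $\delta\to0$, then $t\to1$. If $\liminf\mathbb E\min\epsilon_t\le\epsilon$, we obtain

$$b\ln2\ge-2\beta\epsilon-\ln\mathbb Ee^{-2\beta H(Y/s)}\qquad\text{for all }\beta>0,$$

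that is, $b\ge b_c(\epsilon)$.

For the second statement, use all $D=n^\ell\gg P$ monomials from the proof of Theorem 2, and put $r=\rho^\ell$. Draw $2^B$ allowed weight vectors independently from the standard Gaussian law on $\mathbb R^D$. The vectors $\Phi(\xi^\mu)$ are almost surely linearly independent. Let $U$ be the matrix whose rows are their Gram–Schmidt orthonormalization.

To each allowed vector $J$, associate $x\in\mathbb R^P$ with $x_\mu=\tau^\mu(UJ)_\mu$. These $2^B$ vectors are independent standard Gaussians, independent of the training set. Select the one that minimizes $P^{-1}\sum_\mu H(x_\mu/s)$. By Cramér's theorem, a given vector has this average at most $\epsilon$ with probability $2^{-P(b_c(\epsilon)+o(1))}$. The selected vector therefore does so with probability tending to one.

The selected $x$ is independent of the training set, and its coordinates are exchangeable. Since it is one of $2^{O(P)}$ Gaussian vectors, $\mathbb Ex_\mu^2=O(1)$. The component of the selected $J$ orthogonal to the rows of $U$ is still standard Gaussian.

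Fix $\mu$, and put $\tilde\Phi=\Phi(\xi^\mu_\rho)$. The projections of $\Phi(\xi^\mu)$ and $\tilde\Phi$ on the span of the other training vectors have mean squared norm at most $P/D\to0$. With (17), this gives

$$|U\tilde\Phi-re_\mu|\to0\qquad\text{in probability, uniformly in }\mu,$$

where $e_\mu$ is the $\mu$-th basis vector. The labels are independent of $U\tilde\Phi$ and of $x$, so

$$\mathbb E\Big[\big((U\tilde\Phi-re_\mu)\cdot UJ\big)^2\ \Big|\ U,\tilde\Phi\Big]=|U\tilde\Phi-re_\mu|^2\,\mathbb Ex_1^2 .$$

Consequently $\tau^\mu J\cdot\tilde\Phi=rx_\mu+\sqrt{1-r^2}\,Y+o(1)$ in probability, with $Y$ independent of $x$. Since $r/\sqrt{1-r^2}=1/s$, the mean noisy error is $\mathbb EH(x_\mu/s)+o(1)\le\epsilon+o(1)$. Some fixed choice of the allowed vectors does at least as well as this average. ∎

As $\Delta\to0$, the cost (19) tends to $1+\epsilon\log_2\epsilon+(1-\epsilon)\log_2(1-\epsilon)$, which is Shannon's rate for storing a fair bit with error $\epsilon$. For $\Delta>0$ it is constant between consecutive powers of $N$, and it jumps at each power.

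In conclusion, the tolerance to noise studied in [3] obeys a law that holds for every machine. With $P\gg N^{\ell-1}$ examples, noise divides the effective VC dimension by $(1+\Delta^2)^\ell$. A machine that classifies noisy copies of its training patterns correctly must therefore generalize, even when its VC dimension exceeds $P$ by a factor that is small compared with $(1+\Delta^2)^\ell$. On random tasks, polynomial features are optimal up to a constant per parameter, and exactly optimal per bit. Some questions remain open. The threshold $K$ in Theorem 1 comes from a compactness argument, so we have no rate of convergence and cannot let $\ell$ grow with $N$ at a prescribed speed. We have not determined the best constant in (18). At the transitions $P\asymp N^\ell$, the proof of Theorem 3 only places the cost between the values for $\ell$ and $\ell+1$.

---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

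[2] V. Vapnik, *The Nature of Statistical Learning Theory* (Springer, 1995).

[3] A. Buhot and M. B. Gordon, *Learning properties of Support Vector Machines*, arXiv preprint (February 1998).

[4] E. Gardner, J. Phys. A **21**, 257 (1988).

[5] K. Y. M. Wong and D. Sherrington, J. Phys. A **23**, L175 (1990).

[6] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999).

[7] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Ann. Statist. **49**, 1029 (2021).

[8] S. Bubeck, Y. Li and D. Nagaraj, *A law of robustness for two-layers neural networks*, arXiv:2009.14444.

[9] S. Bubeck and M. Sellke, *A universal law of robustness via isoperimetry*, arXiv:2105.12806.

[10] Y. Shmalo, *A law of robustness for two-layer neural networks with arbitrary weights*, arXiv:2607.07778.

[11] R. Gao et al., *Convergence of adversarial training in overparametrized neural networks*, NeurIPS (2019).

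[12] M. Goswami, R. Pagh, F. Silvestri and J. Sivertsen, *Distance sensitive Bloom filters without false negatives*, arXiv:1607.05451.

[13] A. De and R. A. Servedio, *Efficient deterministic approximate counting for low-degree polynomial threshold functions*, arXiv:1311.7178.

[14] R. Herry, D. Malicet and G. Poly, *Limit distributions for polynomials with independent and identically distributed entries*, arXiv:2412.06749.

[15] C. Jones, *Regularity lemma for Gaussian polynomials*, arXiv:2610.16180.

[16] D. Haussler, J. Combin. Theory Ser. A **69**, 217 (1995).

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[18] G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206**, 167 (Springer, 1986).

[19] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005); G. Peccati and C. A. Tudor, Sém. Probab. **XXXVIII**, 247 (2005); D. Nualart and S. Ortiz-Latorre, Stochastic Process. Appl. **118**, 614 (2008). See I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge, 2012), Chapters 5 and 6.

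[20] C. Borell, Z. Wahrsch. Verw. Gebiete **70**, 1 (1985).
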